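# No Ordering Rule Makes the Simultaneous Parametric Maximum-Flow Algorithm Stop Whenever It Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simultaneous Parametric Maximum-flow (SPM) algorithm of Zhang, Ward and Feng leaves the order of its operations free. We show that, in exact arithmetic and from the zero flow, it is undecidable whether some order makes the algorithm stop. This holds on one fixed bipartite graph with arcs in both directions between its sides. All source arcs have capacity $\lambda$, all target arcs have capacity $B-\lambda$, and all other capacities are integers. The length of a shortest stopping run has no computable bound. Every deterministic computable ordering rule runs forever on some such network on which another order stops. On a larger fixed graph, the stopping probability of any randomized rule can be forced below a prescribed positive constant.

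**Keywords.** maximum flow, parametric networks, balancing algorithms, ordering rules, finite termination, undecidability

**AMS subject classifications.** 05C21, 05C85, 03D35

## 1. Introduction

A generic flow algorithm specifies an operation, and an implementation decides where to apply it next. For augmenting paths this choice settles termination. A bad order can run forever on irrational data (Ford & Fulkerson 1962), while shortest paths always stop (Edmonds & Karp 1972).

Gallo, Grigoriadis & Tarjan (1989) solved monotone parametric maximum-flow problems with preflows. Zhang, Ward & Feng (2004) proposed the simpler SPM algorithm, which repeatedly equalizes the $\lambda$-values at the two ends of an arc. When no operation remains, sorting the nodes gives the whole chain of minimum cuts. They proved that the sorted values converge under every order, given a mild condition on the capacities. They relied on machine precision for stopping and left the complexity open. Tarjan et al. (2006) analyzed related balancing algorithms, and Babenko et al. (2007) tested balancing on hard instances.

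In exact arithmetic SPM need not stop, because pairwise averaging usually cannot make three numbers equal. One may still hope for an order that stops whenever stopping is possible. For averaging on a complete graph without capacities, such an order exists. Coviello Gonzalez & Chrobak (2018) decide in polynomial time whether given dyadic rationals can be made equal, and if so they find a sequence of polynomial length. Shi et al. (2016) showed that one sequence works for all inputs exactly when the number of nodes is a power of two. On general graphs, Häggström & Hirscher (2015) proved that maximizing the value at one node is NP-hard.

### 1.1 Contributions

We show that no such order can be computed for SPM, even with the simplest capacity functions. The terms are defined in Section 1.2.

**Stopping Theorem:** For every integer $r\ge2$ there is a directed bipartite graph $G_r$ such that the following hold for uniform networks on $G_r$, in exact arithmetic and from the zero flow.

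(a) Whether a network has a stopping run is undecidable. The question is equivalent to the halting problem.

(b) For every computable function $\varphi$, some network has a stopping run, but none with at most $\varphi(B)$ operations.

(c) For every ordering rule, some network has a stopping run, but the rule stops on it with probability less than $2/r$. In particular, a deterministic rule runs forever on that network.

A rule in (c) may spend unlimited time on each choice. The theorem limits the SPM operation itself. The cuts remain computable in polynomial time by other methods, and nothing is claimed about stopping at a fixed precision.

The reduction must work against every order, so it cannot rely on a schedule to drive a computation. Instead, the order guesses a solution to a system of linear equations and divisibilities, and the capacities make every false guess fatal. Such systems over $\mathbb Z[1/2]$ were proved undecidable by Cerda-Romero & Martínez-Ranero (2017), following Denef (1979). Our zero test is built on the three-number obstruction, which also appears in Coviello Gonzalez & Chrobak (2018).

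### 1.2 Basic Concepts and Terminology

**Uniform network:** Besides the source $s$ and the target $t$, the nodes form two sets $U$ and $V$. Each arc $(s,u)$, $u\in U$, has capacity $\lambda$. Each arc $(v,t)$, $v\in V$, has capacity $B-\lambda$. Here $B$ is a positive integer and $0\le\lambda\le B$. The *middle arcs* join $U$ and $V$ in either direction and have positive integer capacities $c_e$. At most one middle arc joins any two nodes.

**Level:** SPM drops the constraints on the source and target arcs and assigns the levels $\lambda_u=f_{s,u}$ and $\lambda_v=B-f_{v,t}$. At the zero flow, $U$ is at level $0$ and $V$ is at level $B$. Flow on a middle arc raises its tail and lowers its head by the amount of the flow.

**Operation:** To *update* a middle arc $e$ is to set

$$f_e\leftarrow \operatorname{clip}\Big(f_e+\tfrac12(\lambda_{\text{head}}-\lambda_{\text{tail}})\Big),\tag{1.1}$$

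where clip takes the nearest point of $[0,c_e]$. The operations of SPM are exactly the updates that change the flow. They keep all levels in $[0,B]$.

**Run:** A run is a sequence of operations from the zero flow. It is a *stopping run* if it is finite and no operation is available at its end.

**Ordering rule:** A rule is an algorithm, possibly randomized, that sees the network and the history. Whenever an operation is available, it selects one with probability $1$.

**Dyadic rationals:** All flows in a run lie in the ring $R=\mathbb Z[1/2]$, whose units are $\pm2^k$, $k\in\mathbb Z$. We write $x\mid y$ for $y\in xR$.

Section 2 constructs the networks and characterizes their stopping runs. Section 3 proves the theorem, and Section 4 lists open questions. The number theory is in Appendix A.

## 2. A Network That Can Stop Only by Solving a System of Divisibilities

### 2.1 Programs over the dyadic rationals

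A *program* has an odd positive parameter $N$ and defines finitely many registers in order. A register is one of:

- the constant $1$ or $N$;
- an integer linear combination of earlier registers;
- the output $p$ of an instruction CHOICE, POWER or MULT applied to an earlier register $x$.

The program also tests that certain registers are zero. We use two notions of solution. Both take values in $R$ and pass all tests.

| Instruction | Weak solution | Strong solution, when $x>0$ |
|---|---|---|
| CHOICE | $p\in\{0,x\}$ | $p\in\{0,x\}$ |
| POWER | $p$ is a unit times $x$ | $p=4^{-k}x$, integer $k\ge0$ |
| MULT | $p\in xR$ | $p=2^{-k}zx$, integers $z\ge1$, $k\ge2z$ |

A weak solution must also have $|p|\le|x|$. In a strong solution, every instruction has either $x>0$ or $x=p=0$.

**Lemma 1:** Let $L_1,\dots,L_r$ be recursively enumerable sets of odd positive integers. There is a program, with its POWER and MULT instructions divided into $r$ blocks, such that for every odd $N\ge1$:

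(i) If $N\in L_1\cup\dots\cup L_r$, there is a strong solution.

(ii) For every weak solution there is an $i$ such that $N\in L_i$ and all POWER and MULT instructions outside block $i$ have input $0$.

**Proof:** By Lemma A, $L_i$ is the set of values of $\xi_1$ in the solutions of finitely many systems. Each system consists of linear equations and relations $\xi_j\mid\xi_l$.

Split each system into cases by the signs of its variables, keeping the satisfiable cases. In each case delete the zero variables, together with the true relations that contain them, and negate the negative variables. Then forget the signs. Every solution of a resulting system has $\xi_1\in L_i$, and every member of $L_i$ comes from a solution with all variables positive. Write $\xi_0$ for the constant $1$, so that the equations are homogeneous.

For each system introduce its own registers

$$b=\text{CHOICE}(1),\qquad b'=\text{CHOICE}(N),\qquad x_j=\text{MULT}(b)\quad(j=0,1,\dots).$$

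Test $x_0=\text{POWER}(b)$, $x_1=\text{POWER}(b')$, and the linear equations in the $x_j$. For each relation $\xi_j\mid\xi_l$, test $\text{MULT}(x_j)=\text{POWER}(x_l)$. Finally, test that the registers $b$ of all the systems sum to $1$. Block $i$ consists of the POWER and MULT instructions that come from $L_i$.

For (i), take a positive solution with $\xi_1=N$, and a large $k$. In its system put $b=1$, $b'=N$ and $x_j=4^{-k}\xi_j$, and give both sides of each divisibility test the value $4^{-k}x_l$. In the other systems make all outputs zero.

For (ii), exactly one system has $b=1$; suppose it comes from $L_i$. There $x_0$ is a unit and the $x_j/x_0$ solve the system. So $x_1/x_0$ lies in $L_i$ and is a unit times $b'$. It is odd and positive, so it equals $N$. In every other system, $b=0$ forces all $x_j=0$, and then $b'=0$. •

### 2.2 Three gates made of averaging steps

Each instruction is realized by a *free gate*, a small graph on nodes $u_i\in U$ and $v_i\in V$ that carry numbers called *signals*. The input signal of $v_i$ is the negative of that of $u_i$.

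| Gate | Inputs at $u_0,u_1,\dots$ | Edges |
|---|---|---|
| CHOICE | $x,\ x$ | $u_0v_1,\ u_1v_0$ |
| POWER | $2x,\ x,\ x$ | $u_0v_1,\ u_0v_2,\ u_1v_0,\ u_2v_0$ |
| MULT | $2x,\ x,\ x$ | those of POWER, and $u_0v_0$ |

An edge $e$ carries an amount $f_e$, initially zero, which is subtracted from the signal at its $U$-end and added at its $V$-end. Let $\gamma_e$ be the input at the $U$-end minus the input at the $V$-end. A *step* is

$$f_e\leftarrow\max\Big\{0,\ \tfrac12\Big(\gamma_e-\sum_{e'\text{ adjacent to }e}f_{e'}\Big)\Big\}.\tag{2.1}$$

It averages the two signals unless that would make $f_e$ negative. The output $p$ is the final signal of $u_1$.

Put

$$t_k=\tfrac13\big(1-(-\tfrac12)^k\big),\qquad\text{so that}\quad t_0=0,\quad t_{k+1}=\tfrac12(1-t_k).\tag{2.2}$$

For $x>0$, call an amount on $e$ *proper* if it lies in $\{0,x\}$ for CHOICE, in $\{3xt_k:k\ge0\}$ for POWER, or in $xR\cap[0,\gamma_e/2]$ for MULT. For $x\le0$, only $0$ is proper.

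**Lemma 2:** (i) A step whose adjacent amounts are proper gives a proper amount. Proper amounts are at most $2|x|$. If the amount on $u_1v_0$ is proper, then $p$ meets the weak conditions.

(ii) Every strong output can be reached by steps, ending with opposite signals on $u_i$ and $v_i$ for all $i$.

**Proof:** Part (i) follows from (2.1), (2.2) and $p=x-f_{u_1v_0}$. For POWER, note that $x-3xt_k=(-\frac12)^kx$.

For (ii), let $x>0$. Every step on $u_0v_i$, $i\ge1$, is also made on its mirror image $u_iv_0$. For CHOICE, make no step or one step. For POWER, make $2k$ alternating steps at $u_0$, ending with $u_0v_1$.

For MULT, first average $u_0v_0$. Now $u_0,v_1,v_2$ have signals $0,-ax,-dx$ with $a=d=1$. Two moves preserve this form:

- Averaging $u_0v_2$, $u_0v_1$, $u_0v_0$ in turn halves $d$ and increases $a/d$ by $\frac12$.
- Averaging $u_0v_1$, $u_0v_0$ in turn halves $a$.

Make the first move $2z-2$ times, and then the second until $a=2^{-k}z$.

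The signals of $u_0,v_1,v_2$ stay in $[-x,0]$. The amount on $u_0v_i$, $i\ge1$, is $x$ plus the signal of $v_i$. The amount on $u_0v_0$ is minus the sum of the three signals. So no amount is negative, and all these averagings are steps. •

### 2.3 Wiring a program into a circuit

A *circuit* has nodes in $U$ and $V$, an initial signal $\sigma_w$ for each node $w$, and a sequence of gates. A *mixer* is a gate with one $U$–$V$ edge, meant to average its two signals. A *new* node has initial signal $0$ and lies in no earlier gate. A *dropped* node lies in no later gate.

A *cable* passes a signal through $\ell\ge3$ mixers, each with a new partner. After each mixer, one node carries on and the other is dropped. In the first and last mixers, the new node carries on. The cable multiplies the signal by $2^{-\ell}$, and the choice at its second mixer lets it end in $U$ or in $V$ as desired.

Cables start at nodes with initial signal $\pm1$ or $\pm N$, or at one of the following *main gates*. They end in main gates.

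- A *copy* mixes a cable end with a new node. Both nodes then enter cables.
- A *sum* mixes two cable ends. One then enters a cable and the other is dropped.
- A *free gate* acts on cable ends, all of which then enter cables.
- A *test* mixes a cable end in $V$ with a new node of $U$. That new node then enters a *lock*, a gate in which it is joined to two new nodes of $V$.

Represent a register $x$ by signals $2^{-j}x$ and $-2^{-j}x$, with $j$ fixed by the wiring. Cable lengths can equalize the exponents. So copies and sums produce all linear combinations, and the inputs of each free gate up to a common power of two. The output register of a free gate is taken from $u_1$ and $v_1$.

Wire in the tests of the program. For each free gate and each $i$, add a *mirror test* on the sum of the signals leaving $u_i$ and $v_i$. Produce only signals that are used. The circuit has four properties.

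**(C1)** Two nodes share at most one gate. Indeed, a cable mixer contains a new node and a dropped node, a node lies in at most one main gate, and the $V$-nodes of a lock lie in no other gate.

**(C2)** Every mixer other than a test has a node that lies in a later mixer.

**(C3)** A node of a free gate lies in exactly two other gates. They are an *entry mixer*, where it is new and its partner is dropped, and an *exit mixer*.

**(C4)** The gates have distinct *heights* $h_g$, powers of $4$, that increase along the gates of each $U$-node and decrease along the gates of each $V$-node.

For (C4), view the required inequalities between consecutive gates of each node as a directed graph on the gates. A directed cycle would have to traverse a whole cable between main gates. But the carrier changes side at the first mixer of that cable, so this mixer is a source or a sink. The graph is therefore acyclic, and a topological order gives the heights.

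### 2.4 The network and its switches

Each edge $uv$ of each gate becomes a *gate arc* $(v,u)$. Flow on it lowers $u$ and raises $v$.

Let $S$ be a fixed integer multiple of $N$ that bounds the absolute values of all registers whenever the instructions obey $|p|\le|x|$. The capacities of the gate arcs are as follows.

- Arcs of free gates, called *free arcs*, have capacity $C=10S$, except that each $u_1v_0$ has capacity $4C$.
- Number the mixers $1,\dots,m$ in order. Let $D$ be the least power of two exceeding $2N$ plus the total capacity of the free arcs, and let $\rho=2^{2m+4}$. Mixer $j$ has *nominal flow* $F_j=D\rho^{2(m-j)+1}$ and capacity $K_j=(\rho+1)F_j$.
- For the lock following test $j$, let $A=K_j-F_j$, which is a power of two. Both lock arcs have capacity $3A$.

The *offset* $o(w,g)$ of a node $w$ of gate $g$ is $F_j$ if $g$ is mixer $j$. It is $4A$ if $g$ is a lock and $w$ is its $U$-node, and $0$ otherwise. Let $E$ be the sum of all offsets, all $|\sigma_w|$ and all gate-arc capacities. Put $H=4E$ and $B=100H\max_g h_g$.

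A *switch* of a circuit node $w$ is an arc, directed from $U$ to $V$, between $w$ and a private leaf. From now on, upper signs apply to $U$ and lower signs to $V$. If the gates of $w$ are $g_1,\dots,g_k$, give $w$ two switches for $g_1$, with capacities

$$B/4\qquad\text{and}\qquad B/4\pm Hh_{g_1}+\big[\,o(w,g_1)\pm\sigma_w\big],$$

and one switch for each later $g_i$, with capacity

$$H\,|h_{g_i}-h_{g_{i-1}}|+\big[\,o(w,g_i)\big].$$

The *main part* of a switch capacity omits the bracket. This defines a uniform network $\Omega(N)$ whose graph does not depend on $N$.

Say that $w$ is *at* $g_i$ if its saturated switches are exactly those for $g_1,\dots,g_i$. Then $\lambda_w=B/2+Hh_{g_i}+\eta_w$, where

$$\eta_w=\sigma_w\pm\Big(\sum_{l\le i}o(w,g_l)-\sum_{\text{gate arcs }e\text{ at }w}f_e\Big).\tag{2.3}$$

A gate arc is *open* when both its ends are at its gate. A run may saturate switches in any order, so an arc need never be open.

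**Lemma 3:** Every update of a switch saturates it. For each gate arc $e$ there is a quantity $\Gamma_e$, nondecreasing along any run, that is zero exactly when $e$ is open. An update of $e$ gives $0$ if $\Gamma_e<0$ and gives $c_e$ if $\Gamma_e>0$.

**Proof:** A switch has capacity $c\le0.27B$, and the switches of one node total at most $0.52B$. Gate flows only move the node away from its leaves. So the value in (1.1) before clipping is at least $\frac12(B-(0.52B-c))\ge c$.

For $e=(v,u)$ in gate $g$, let $\Gamma_e$ be the sum of the main parts of the saturated switches of $u$ and $v$, minus $B$. It is a nondecreasing multiple of $H$. The value in (1.1) before clipping is within $E/2$ of $\Gamma_e/2$, which gives the last claim.

If one of the four first switches is unsaturated, then $\Gamma_e<0$. Otherwise $\Gamma_e=H(q_u-q_v)$, where

$$q_w=h_{g_1}+\sum_{i\ge2\text{ saturated}}(h_{g_i}-h_{g_{i-1}}).$$

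The coefficients of the heights in $q_w$ lie in $\{-1,0,1\}$ and sum to $1$. The heights are distinct powers of $4$, so $q_u=q_v$ forces equal coefficients. By (C1), both expressions then consist of the single term $h_g$. This says exactly that $u$ and $v$ are at $g$. •

When all switches are saturated, $\Gamma_e=0$ on lock arcs, and $\Gamma_e>0$ on all other gate arcs because one end has a later gate. For those other arcs, let $f_e^*$ be the flow when $\Gamma_e$ first becomes positive. A node never returns to a gate, so Lemma 3 has two consequences.

**Property A:** While an end of $e$ is at an earlier gate, $f_e\in\{0,c_e\}$. If $f_e=c_e$, then $e$ stays saturated and is never open.

**Property B:** While an end of $e$ is at a later gate, $f_e\in\{f_e^*,c_e\}$. If $f_e=c_e$, then $e$ stays saturated.

### 2.5 From a strong solution to a stopping run

Consider the lock following test $j$, with flows $y_1,y_2$ on its arcs. By (2.3), an update of an open lock arc is

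$$y_1\leftarrow\tfrac12(X-y_2)\quad\text{or}\quad y_2\leftarrow\tfrac12(X-y_1),\qquad X=4A+F_j-f_j.\tag{2.4}$$

There is no clipping, because $X\in[3A,5A]$ and both flows stay in $[0,2.5A]$.

**Lemma 4:** If the program has a strong solution, then $\Omega(N)$ has a stopping run.

**Proof:** Take the gates in order. For each, first saturate the switches that bring its nodes to it.

At mixer $j$, make one update. Its flow becomes $F_j$ plus half the difference of the two signals. This is not clipped, since signals stay in $[-N,N]$, so the signals are averaged. At a free gate, make the steps of Lemma 2(ii). Their amounts are at most $2S<C$.

At a test both signals are zero, so $f_j=F_j$ and $X=4A$. In the lock, two operations give $y_1=2A$ and $y_2=A$. Then saturate the test arc, making $X=3A$. One more operation gives $y_1=y_2=A$.

At the end, update each gate arc outside the locks, which saturates it. By Lemma 3 and (2.4), no operation remains. •

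### 2.6 From a stopping run to a weak solution

Fix an arbitrary stopping run. At its end all switches are saturated, so all gate arcs outside the locks are saturated too. We work backward from the locks.

**Lemma 5:** Every test $j$ has $f_j^*=F_j$, and its lock has at most four operations.

**Proof:** Lock arcs always have $\Gamma_e\le0$, so they carry nothing until the $U$-node is at the lock. From then on, Property B shows that $X$ changes at most once, from $X_0=4A+F_j-f_j^*$ to $3A$. At the end $y_1=y_2=A$, the fixed point of (2.4).

While $X=3A$, an operation replaces one of the errors $y_i-A$ by $-\frac12$ times the other. If both errors are nonzero, they remain so forever. Hence $X$ does change, and one flow equals $A$ at that moment.

Before the change, the operations alternate between the two arcs, and the $k$th produces the flow $X_0t_k$. So $X_0t_k=A$ for some $k$. Since $X_0\in R$ and $A$ is a power of two, $t_k$ is a unit. The numerators of $t_1,t_2,\dots$ are the odd numbers $1,1,3,5,11,\dots$, so $k\le2$. Also $k\ne1$, because $X_0\ge3A$. Thus $X_0=4A$ and $f_j^*=F_j$.

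A fourth operation before the change would overwrite $X_0t_2$. After the change, the only operation that does not make both errors nonzero makes both zero. •

The next lemma shows that a skipped or spoiled mixer cannot be hidden by other errors. Call a flow *interior* if it lies strictly between zero and the capacity.

**Lemma 6:** Every mixer $j$ has $f_j^*$ interior. Let $\tau_j$ be the time of its last operation while open. At $\tau_j$, every earlier mixer $i$ sharing a node with $j$ carries $f_i^*$, and every later one carries $0$.

**Proof:** An update of the open mixer $j=(v,u)$ sets $f_j\leftarrow\operatorname{clip}(F_j+\Delta)$, where

$$2\Delta=\sigma_u-\sigma_v-\sum_{i<j}(f_i-F_i)-\sum_{i>j}f_i-\sum_{e\text{ free}}f_e.\tag{2.5}$$

The sums range over adjacent arcs, each of which appears once by (C1).

A *form of order* $j$ is a number $\sum_i a_iK_i+\varepsilon$ with $a_i\in2^{-j}\mathbb Z$, $|a_i|\le2^j$ and $|\varepsilon|\le2^jD$. We prove the following claim by induction on $j$. *If an update makes $f_j$ interior, then all earlier adjacent mixers are interior at that time, and $f_j-F_j$ is a form of order $j$.*

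Such an update occurs while $j$ is open. In (2.5), an interior mixer $i<j$ contributes a form of order $i$. Every other adjacent mixer has $f_i\in\{0,K_i\}$, by Property A when $i>j$. The initial signals and the free arcs contribute at most $D$ in absolute value. Therefore

$$\Delta=(\text{a form of order }j)+\tfrac12\sum_{i\in I}F_i,$$

where $I$ is the set of earlier adjacent mixers that are not interior.

Suppose $i\in I$. Consecutive terms of $K_1>F_1>\dots>K_m>F_m>D$ have ratio at least $\rho/2$. Let $Q\ge F_i$ be the largest term with a nonzero coefficient in this expression for $\Delta$. Then

$$|\Delta|\ \ge\ 2^{-m}Q-2^{m+2}Q/\rho\ \ge\ 2^{-m-1}F_i\ >\ K_j .$$

So the update is clipped, a contradiction. Thus $I$ is empty, and the claim holds.

Tests have $f_j^*$ interior by Lemma 5. If $f_j^*$ is interior, the claim and Property B show that each earlier adjacent mixer carries $f_i^*$ at $\tau_j$, and that $f_i^*$ is interior. By (C2) and downward induction, this covers all mixers. Every mixer is therefore open at some time, and Property A gives the statement about later mixers. •

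**Lemma 7:** The run determines a weak solution. Apart from operations in POWER and MULT gates with nonzero input, it has at most $c$ operations, where $c$ depends only on the graph.

**Proof:** Define the signal that $w$ brings to mixer $j$ as

$$\sigma_w\mp\sum_{i<j}(f_i^*-F_i)\mp\sum_{e\text{ free}}f_e(\tau_j),$$

with sums over the arcs at $w$. The operation at $\tau_j$ is not clipped. By (2.3) and Lemma 6, it makes $\eta_u=\eta_v$ equal to the mean of the two signals brought. A node outside the free gates brings this mean to its next mixer. By Lemma 5, the signal brought to each test by its cable is zero.

It remains to check the free gates. We do so in program order, so we may assume that a gate is offered the inputs of Section 2.2 for some $x$ with $|x|\le S$.

Let $w$ be one of its nodes, offered the input $x_w$. Let $\alpha_w$ and $\beta_w$ be the total flows on the free arcs at $w$, at the times $\tau$ of its entry and exit mixers respectively. By Property A, $\alpha_w$ is the total capacity of certain arcs that stay saturated and are never open. The entry mixer yields $x_w\mp\alpha_w/2$. Its other node is dropped, by (C3), so only $w$ carries this discrepancy. The signal that $w$ brings to its exit mixer is

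$$x_w\pm(\alpha_w/2-\beta_w).\tag{2.6}$$

While $w$ is at the free gate, its entry arc carries $f^*$ and its exit arc carries $0$. This follows from Properties A and B and Lemma 6. An update of an open free arc $e=(v,u)$ is therefore

$$f_e\leftarrow\operatorname{clip}\ \tfrac12\Big(\gamma_e+\tfrac12(\alpha_u+\alpha_v)-\sum_{e'\text{ free, adjacent}}f_{e'}\Big).$$

If no adjacent free arc is saturated, then $\alpha_u=\alpha_v=0$ and this is step (2.1). If one is saturated, the bracket is at most $4S-C/2<0$, and the result is $0$. By Lemmas 2(i) and 3, every free arc is at all times either saturated or proper.

Now apply (2.6) to $u_1$ and $v_1$, which have one free arc each. They bring $x-a$ and $-x+a'$ to their exit mixers, where

- $a$ is proper or lies in $\{2C,4C\}$;
- $a'$ is proper or lies in $\{C/2,C\}$.

The mirror test gives $a=a'$. Proper amounts are at most $2S<C/2$, so both are proper. By Lemma 2(i) the gate delivers signals $\pm p$ that meet the weak conditions. This completes the induction and gives a weak solution.

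Finally we count operations. A switch has at most one, and a lock at most four. An arc of a free gate with input $0$ has at most one, since only $0$ is proper.

A mixer arc or a CHOICE arc is adjacent to no other arc of its own gate. While it is open, the switches of its ends do not change, and each adjacent gate arc changes at most once, by Properties A and B. A repeated update does nothing unless an adjacent flow has changed. So its number of operations is at most two plus the number of adjacent gate arcs. •

## 3. From One Network to All Ordering Rules

**Proof of the Stopping Theorem:** For $i=1,\dots,r$, let

$$L_i=\{2n+1:\ \text{Turing machine }n\text{ halts on empty input with output }i\}.$$

Apply Section 2 to these disjoint sets, and let $G_r$ be the graph of $\Omega(N)$. Lemmas 1, 4 and 7 give two facts.

1. $\Omega(N)$ has a stopping run if and only if $N\in L_1\cup\dots\cup L_r$.
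2. If $N\in L_i$, every stopping run has at most $c$ operations outside the gates of block $i$.

Fact 1 reduces the halting problem to the existence of a stopping run. Conversely, stopping runs can be searched for. This proves (a). A computable bound on the shortest stopping run would make the search finite, which proves (b).

For (c), fix a rule. By the recursion theorem there is a machine $n$ that builds $\Omega(2n+1)$ and then does the following.

It first checks all runs of at most $2c$ operations. If one of them stops, the machine loops forever.

Otherwise the rule makes at least $2c+1$ operations. Let $\mathcal E_i$ be the event that more than $c$ of the first $2c+1$ lie in block $i$. These events are disjoint, so one has probability at most $1/r$. Their probabilities can be computed to any accuracy by enumerating coin sequences, because the rule makes each choice with probability $1$. The machine finds an $i$ with $\Pr(\mathcal E_i)<2/r$ and outputs it.

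The first case cannot occur, since by fact 1 a stopping run implies that machine $n$ halts. So $2n+1\in L_i$, and a stopping run exists. Every stopping run has at least $2c+1$ operations, and by fact 2 it lies in $\mathcal E_i$. Hence the rule stops with probability less than $2/r$. •

## 4. Conclusions and Future Work

No choice of order can do for exact SPM what shortest paths do for the augmenting-path method. Even on a fixed graph with unit slopes, stopping cannot be recognized, bounded, or reliably achieved when it is possible. An exact algorithm with a guaranteed running time needs another kind of step, such as rounding or contraction.

Our networks use finite capacities and middle arcs in both directions. We do not know whether the theorem holds from the zero flow when all middle arcs go from $U$ to $V$. The proof also does not cover pairwise averaging on a graph without capacities.

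## References

Babenko, M., Derryberry, J., Goldberg, A., Tarjan, R., & Zhou, Y. (2007), Experimental Evaluation of Parametric Max-Flow Algorithms, Proc. WEA 2007.

Cerda-Romero, L. & Martínez-Ranero, C. (2017), The Diophantine Problem for Addition and Divisibility over Subrings of the Rational Numbers, J. Symbolic Logic 82.

Coviello Gonzalez, M. & Chrobak, M. (2018), Towards a Theory of Mixing Graphs: A Characterization of Perfect Mixability, arXiv:1806.08875.

Denef, J. (1979), The Diophantine Problem for Polynomial Rings of Positive Characteristic, Logic Colloquium '78, North-Holland.

Edmonds, J. & Karp, R.M. (1972), Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems, J. ACM 19.

Ford, L.R. & Fulkerson, D.R. (1962), Flows in Networks, Princeton University Press.

Gallo, G., Grigoriadis, M.D., & Tarjan, R.E. (1989), A Fast Parametric Maximum Flow Algorithm and Applications, SIAM J. Computing 18.

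Häggström, O. & Hirscher, T. (2015), Water Transport on Graphs, arXiv:1504.03978.

Matiyasevich, Yu. (1970), Enumerable Sets Are Diophantine, Soviet Math. Doklady 11.

Robinson, J. (1949), Definability and Decision Problems in Arithmetic, J. Symbolic Logic 14.

Shi, G., Li, B., Johansson, M., & Johansson, K.H. (2016), Finite-Time Convergent Gossiping, IEEE/ACM Trans. Networking 24; arXiv:1206.0992.

Tarjan, R., Ward, J., Zhang, B., Zhou, Y., & Mao, J. (2006), Balancing Applied to Maximum Network Flow Problems, Proc. ESA 2006, 612–623.

Zhang, B., Ward, J., & Feng, Q. (2004), A Simultaneous Parametric Maximum-Flow Algorithm for Finding the Complete Chain of Solutions, HP Laboratories report HPL-2004-189.

## Appendix A

Call a relation on $R$ *definable* if it can be written with integer linear equations, divisibility, "and", "or" and existential quantifiers. The following lemma is not new; see Cerda-Romero & Martínez-Ranero (2017). We include a proof of the form we need. It uses Denef's idea of checking a product modulo a large number.

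**Lemma A:** Every recursively enumerable set of positive integers is definable.

**Proof:** Write $x=a/2^j$ in lowest terms with $j\ge0$. Let $\|x\|$ be the odd part of $|a|$, with $\|0\|=0$, and let $\operatorname{ht}(x)=\max(|a|,2^j)$. If $x\mid y$ and $y\ne0$, then $\|x\|\le\|y\|$. Units are defined by $x\mid1$, and the relation $\|x\|=\|y\|$ by mutual divisibility.

*Step 1: nonzero elements.* We have $x\ne0$ exactly when there are $y,z$ with $x\mid y$ and $17z+3\mid1-y$. For $x\ne0$, choose an integer $z$ with $17z+3$ coprime to $\|x\|$ and use Bézout's identity. For $x=0$, the element $17z+3$ would be a unit, but $3\not\equiv\pm2^k\pmod{17}$.

*Step 2: large units.* Call a unit $v\ne1$ *large for* $x$ if $v-1$ is divisible by $3^{12}$ and by $3ix+1$ for $i=1,\dots,10$. This is definable. These divisors are nonzero, so any finitely many elements have a common large unit $2^k$. We claim that largeness implies

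$$\operatorname{ht}(v)\ge50\operatorname{ht}(x)^4.\tag{A.1}$$

Let $n_i=3ia+2^j$. Use the five even $i$ if $j=0$, and the five odd $i$ otherwise. These $n_i$ are odd and prime to $3$. The identities

$$3(i-l)a=n_i-n_l,\qquad (i-l)2^j=in_l-ln_i$$

show that they are pairwise coprime, and that at most one has absolute value below $\operatorname{ht}(x)/10$. So $\operatorname{ht}(v)+1\ge\|v-1\|\ge3^{12}(\operatorname{ht}(x)/10)^4$, which gives (A.1).

*Step 3: products of units.* For units $u,v,w$ with $\operatorname{ht}(v)\ge32$,

$$w=uv\iff\|v+1\|=\|w+u\|\ \text{ and }\ \|2v+1\|=\|2w+u\|.$$

Indeed, $\|\pm2^k+1\|=2^{|k|}\pm1$ for $k\ne0$, and a value of at least $15$ determines the sign and $|k|$. So the two conditions give $v$ and $w/u$ the same sign, the same $|k|$ and the same $|k+1|$.

*Step 4: all products.* Let $x\ne0$, and let $v$ be large for each of $x,y,z$. Then

$$z=xy\iff v-x\mid vy-z.\tag{A.2}$$

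The right side says that $v-x\mid xy-z$. Let $M$ be the largest height of $x,y,z$, so that $\|xy-z\|\le2M^3$. Write $v=\pm2^k$.

- If $k>0$, then $\|v-x\|$ is the odd part of $|\pm2^{k+j}-a|$, which contains the same power of two as $a$.
- If $k<0$, then $\|v-x\|=|\pm1-a2^{|k|-j}|$.

In both cases $\|v-x\|\ge\operatorname{ht}(v)/M-1>2M^3$ by (A.1). This proves (A.2).

When $y$ is a unit, Step 3 defines $vy$, so (A.2) defines the product of any element with a unit. This in turn defines $vy$ for every $y$, so (A.2) defines all products. The case $x=z=0$ is added by a disjunction each time.

*Step 5: integers.* As in Robinson (1949), $x\in R$ is an integer exactly when $7x^2+2$ is a sum of three squares in $R$. For an integer $x$, this number is $1$ or $2$ modulo $4$. For $j\ge1$, we have $4^j(7x^2+2)\equiv7\pmod8$. The three-square theorem settles both cases.

Polynomial equations in integer unknowns are therefore definable. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1970), every recursively enumerable set of positive integers is the projection of the integer solutions of such an equation. •
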